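# Beyond Gaussian working models: Correcting a time series likelihood by tilting with the periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian spectral analysis with the Whittle likelihood is consistent for very general time series, but its credible intervals ignore fourth order cumulants. Kirch, Edwards, Meier and Meyer proposed to start from a parametric working model and correct its spectral density nonparametrically. The theory of this approach has been confined to Gaussian working models. We show that a non-Gaussian working model has at most one Fisher consistent correction, an exponential tilt by the periodogram. For a class of linear and nonlinear working models, the resulting posterior is consistent for every ergodic series satisfying mild moment and spectral conditions, however wrong the working model is. Credible intervals for spectral means are asymptotically exact if the fitted working model captures the second and fourth order structure. For linear processes with symmetric normal mixture innovations, a Dirichlet mixture prior achieves this automatically. The main tool is a non-perturbative analysis of the minimum relative entropy process with a prescribed spectral density.

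## 1 Introduction

A likelihood determines both where a posterior concentrates and how widely it spreads. For the spectral density of a stationary time series, the likelihood of Whittle (1957) gets the location right under very weak assumptions. It generally gets the spread wrong. The variance of a sample autocovariance involves fourth order cumulants, which appear as a weak dependence between periodogram ordinates, and the Whittle likelihood treats these ordinates as independent.

The bootstrap literature has dealt with this problem in several steps. Dahlhaus and Janas (1996) identified statistics for which the dependence may be ignored. Kreiss and Paparoditis (2003) generated it from an autoregressive working model, and Meyer et al. (2020) covered general stationary processes. A working model for the bootstrap need not be true, as long as it reproduces the relevant fourth order structure. Misspecified posteriors do not usually share this property (Kleijn and van der Vaart, 2012).

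On the Bayesian side, Choudhuri et al. (2004) proved consistency of the Whittle posterior for Gaussian data. Kirch et al. (2019) introduced a corrected likelihood, in which the Fourier coefficients of a working model are rescaled to give any desired spectral density. Tang et al. (2023) proved its consistency for non-Gaussian data, and Liu et al. (2024) treated multivariate series. Kirch et al. (2024) obtained a Bernstein–von Mises theorem for regression coefficients. The likelihood is Gaussian in all of these results, so its fourth order cumulants vanish. Kirch et al. (2019, Section 5) ask whether non-Gaussian working models can enlarge the range of valid inference, as they do for the bootstrap. They name a Dirichlet mixture model for the innovations as the eventual aim.

We answer this question positively, with a different correction. Rescaling a non-Gaussian working model destroys Fisher consistency, and the only correction which preserves it is an exponential tilt by the periodogram. For the tilted likelihood we prove the following.

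1. The posterior for the spectral density is consistent uniformly over working models. No relation between the data and the working model is required (Theorem 3.1).
2. If the spectral density of the working model is near the true one, the posterior of a spectral mean is asymptotically normal. It is centred at the empirical spectral mean, and its variance is the sampling variance under the corrected working model (Theorem 3.2). The bootstrap principle therefore carries over.
3. With priors on the filter and on the innovation density, the posterior finds the correct variance when the model is true (Theorem 3.3). By the first result it stays consistent when the model is false.

Exponential tilting itself is classical (Csiszár, 1975; Efron and Tibshirani, 1996; Schennach, 2005), and so is its link with Fisher consistency (Gourieroux et al., 1984). The difficulty here is that about $n/2$ moments are prescribed for a single series of length $n$. The tilted law is a spin system whose pair interaction has unbounded range and is defined only implicitly. Such systems can have phase transitions even in one dimension (Dyson, 1969). If two coexisting phases had different spectral densities, the limiting likelihood could not separate them. The uniqueness theorem of Ruelle (1968) needs a decay of the interaction which is not available, and the solutions of this inverse problem known to us are perturbative (e.g. Koralov, 2005).

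We instead use the decay of the prescribed *covariances* to bound the relative entropy cost of cutting the series. This gives identifiability, regularity of the interaction, and a non-Gaussian version of the maximum entropy theorem of Burg (1975). The principle that a bounded cutting cost prevents phase coexistence comes from statistical mechanics, see Bricmont et al. (1979).

Section 2 introduces the correction and its properties. Section 3 contains the Bayesian results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 Likelihood correction for non-Gaussian time series

We omit the usual factor $1/2\pi$ and write
$$f(\lambda)=\sum_{k\in\mathbb Z}\gamma(k)e^{-ik\lambda},\qquad I_n(\lambda)=\frac1n\Big|\sum_{t=1}^nZ_te^{-it\lambda}\Big|^2 .$$
With $\lambda_j=2\pi j/n$, let $\langle v,w\rangle=n^{-1}\sum_{j=0}^{n-1}v(\lambda_j)w(\lambda_j)$, and let $\|v\|_q$, $q<\infty$, be the corresponding $L^q$ norm. The supremum over all frequencies is $\|v\|_\infty$. The circulant matrix with eigenvalues $v(\lambda_j)$ is $C_n(v)$, so that $Z^TC_n(v)Z=n\langle v,I_n\rangle$. For $v=\sum_kv_ke^{-ik\lambda}$ put $[v]_r=\sum_k(1+|k|)^r|v_k|$.

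As in Tang et al. (2023), the parameter space is a Lipschitz ball:
$$\mathcal F=\{f\text{ even and }2\pi\text{-periodic}:\ 1/L\le f\le L,\ \operatorname{Lip}(f)\le L\}.$$
The constant $L$ is arbitrary.

### 2.1 Working models

A working model $\vartheta$ has the form
$$\sum_{k\in\mathbb Z}b_kZ_{t-k}=S_t+\varepsilon_t,\qquad S_t=\Psi(\xi_t,\dots,\xi_{t-d}).\tag{1}$$
Here the $\varepsilon_t$ are i.i.d. $N(0,1)$, the $\xi_t$ are i.i.d. symmetric random vectors independent of $\varepsilon$, and $\Psi$ is bounded and odd. The scale is absorbed in the real filter $b(\lambda)=\sum_kb_ke^{-ik\lambda}$. We denote the spectral density of (1) by $f_\vartheta$. The class $\mathcal W_r(\Lambda)$ consists of the models for which $d$, $\sup|\Psi|$, $[b]_r$ and $[1/b]_r$ are all at most $\Lambda$.

For $d=0$ we obtain linear processes, causal or not, whose innovation density is a symmetric location mixture of normals. Every excess kurtosis above $-2$ occurs in this way. For $d>0$ the model is nonlinear and allows, for example, volatility clustering. Since $\Lambda$ is arbitrary, the model need not be close to a Gaussian one.

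We use the periodic version of (1), with time read modulo $n$, and denote its density on $\mathbb R^n$ by $p_n$.

### 2.2 Nonparametric correction by tilting

For a positive even function $f$, define the corrected likelihood by
$$p_n^f(z)\propto p_n(z)\exp\Big\{\sum_{j=0}^{n-1}a(\lambda_j)I_n(\lambda_j)\Big\}.\tag{2}$$
The even function $a=a_n(f)$ is chosen such that $\operatorname EI_n(\lambda_j)=f(\lambda_j)$ for all $j$. In the next two propositions, functions are identified with their values at the Fourier frequencies.

**Proposition 2.1.** *The function $a_n(f)$ exists, is unique and depends smoothly on $f$. Furthermore:*

*(a) If $f=f_\vartheta$ and $n>2d$, then $p_n^f=p_n$.*

*(b) If $\Psi=0$, then $p_n^f$ is the Whittle likelihood.*

*(c) For every law $Q$ with $\operatorname E_QI_n=f_0>0$, the function $f\mapsto\operatorname E_Q\log p_n^f$ has its unique maximum at $f_0$.*

With $F_n(f)=n^{-1}\mathrm{KL}(p_n^f,p_n)$ and $D_n(f_0,f)=n^{-1}\mathrm{KL}(p_n^{f_0},p_n^f)$, we have
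$$\ell_n(f):=\frac1n\log\frac{p_n^f}{p_n}=F_n(f)+\langle a_n(f),I_n-f\rangle=F_n(f_0)-D_n(f_0,f)+\langle a_n(f),I_n-f_0\rangle.\tag{3}$$

Property (c) determines the correction. The following statement adapts the argument of Gourieroux et al. (1984). We call a law *invariant* if it is unchanged by cyclic shifts and by $z\mapsto-z$.

**Proposition 2.2.** *Let $q(\cdot|f)$, $f>0$, be positive invariant densities on $\mathbb R^n$, continuously differentiable in $f$, with expected periodogram $f$. Suppose that $f\mapsto\operatorname E_Q\log q(Z|f)$ is maximal at $f_0$ for every finitely supported invariant $Q$ with $\operatorname E_QI_n=f_0>0$. Then any two members of the family differ by a tilt of the form (2).*

**Remark 2.1.** The rescaling of Kirch et al. (2019), applied to (1), fails this condition unless the model is Gaussian. For heavy-tailed working models, in the sense that $\log p_n(z)=o(|z|^2)$, no family as in Proposition 2.2 contains $p_n$. Some tail condition on the working model is therefore unavoidable. No such condition will be imposed on the data.

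### 2.3 The corrected model for long series

Proposition 2.1 concerns a fixed $n$. To use (3) asymptotically, we need $D_n$ to stay away from zero, and we need $a_n(f)$ to be regular enough to smooth the periodogram. Both hold on all of $\mathcal F$.

**Theorem 2.3.** *The following statements hold uniformly in $\vartheta\in\mathcal W_1(\Lambda)$ and $f,f'\in\mathcal F$.*

*(a) For every $\epsilon>0$ there are $\delta>0$ and $n_0$ such that $D_n(f',f)\ge\delta$ whenever $\|f-f'\|_\infty\ge\epsilon$ and $n\ge n_0$. Moreover, $D_n(f',f)\le C\|f-f'\|_\infty$.*

*(b) For all $q<\infty$ and $\eta>0$ there is $K$ such that, for every $n$, the function $a_n(f)$ is within $\|\cdot\|_q$-distance $\eta$ of a trigonometric polynomial with degree and coefficients bounded by $K$.*

The same arguments identify the time series which the corrected likelihood describes. For Gaussian working models it is the Gaussian process with spectral density $f$, in agreement with Burg's theorem.

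**Theorem 2.4.** *Let $\vartheta\in\mathcal W_1(\Lambda)$ and $f\in\mathcal F$. Consider the stationary mean zero processes $Q$ with spectral density $f$, and denote their $N$-dimensional marginals by $Q_N$. Exactly one of them minimises $h(Q)=\lim_NN^{-1}\mathrm{KL}(Q_N,p_N)$. It is ergodic, and the finite-dimensional distributions of $p_n^f$ converge to it.*

## 3 Bayesian semiparametric inference

For a prior $\Pi$ on $\mathcal F$, let $\Pi_n^\vartheta(df)\propto p_n^f(Z_1,\dots,Z_n)\,\Pi(df)$ be the posterior under the working model $\vartheta$.

### 3.1 Posterior consistency

**Assumption $\mathcal A$.1.** The series $\{Z_t\}$ is stationary and ergodic with mean zero and spectral density $f_0\in\mathcal F$. For some $\alpha>1$, we have $\sup_n\operatorname E\|I_n\|_\alpha^\alpha<\infty$.

The last condition holds if the fourth order cumulants are summable. By Burkholder's inequality it also holds for absolutely summable filters of stationary martingale differences with a finite moment of some order above two, such as ARMA–GARCH processes. The data need not have a density.

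**Theorem 3.1.** *Let Assumption $\mathcal A$.1 hold, and let $\Pi$ give positive mass to every $\|\cdot\|_\infty$-ball around $f_0$. For every $\epsilon>0$ there is $\delta>0$ such that, with probability tending to one,*
$$\sup_{\vartheta\in\mathcal W_1(\Lambda)}\Pi_n^\vartheta\big(\|f-f_0\|_\infty\ge\epsilon\big)\le e^{-n\delta}.$$

This covers the truncated Bernstein–Dirichlet prior of Tang et al. (2023). Because of the supremum, the working model may be chosen from the data in any way. It may also be given any prior on $\mathcal W_1(\Lambda)$ which is independent of $f$.

### 3.2 Credible intervals for spectral means

Fix $\rho\ge3$ and a real even function $\varphi\ne0$ with $[\varphi]_\rho<\infty$. Put
$$J(f)=\frac1{2\pi}\int_{-\pi}^\pi\varphi f,\qquad\hat J_n=\langle\varphi,I_n\rangle .$$
The choice $\varphi(\lambda)=\cos k\lambda$ gives the autocovariance at lag $k$.

**Assumption $\mathcal A$.2.**

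1. Assumption $\mathcal A$.1 holds, and the cumulants of $\{Z_t\}$ of every order are absolutely summable. Furthermore $[f_0]_\rho<\infty$, and $f_0$ satisfies the inequalities defining $\mathcal F$ strictly.
2. The prior is given by $\gamma(k)=(1+k)^{-\rho}\zeta_k$, $k\ge0$, with i.i.d. standard Laplace variables $\zeta_k$, conditioned on $f\in\mathcal F$.

Then $\sqrt n(\hat J_n-J(f_0))$ is asymptotically centred normal (Brillinger, 1981, Section 5.10) with variance
$$\sigma_0^2=\frac1\pi\int_{-\pi}^\pi\varphi^2f_0^2+\sum_{k,l,t}\varphi_k\varphi_l\operatorname{cum}(Z_0,Z_k,Z_t,Z_{t+l}).\tag{4}$$
Let $\sigma^2(\vartheta)$ be the same expression for the process (1). Let $\sigma_n^2(\vartheta)$ be the variance of $\sqrt n\hat J_n$ under $p_n^{f_0}$, and write $d_K$ for the Kolmogorov distance.

**Theorem 3.2.** *Under Assumption $\mathcal A$.2 there is $\epsilon_0=\epsilon_0(\Lambda,\rho)>0$ such that*
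$$\sup_\vartheta\ d_K\Big(\Pi_n^\vartheta\big(\sqrt n(J(f)-\hat J_n)\in\cdot\,\big),\ N(0,\sigma_n^2(\vartheta))\Big)\to0$$
*in probability. The supremum is over $\vartheta\in\mathcal W_\rho(\Lambda)$ with $[f_\vartheta-f_0]_\rho\le\epsilon_0$. Uniformly on this set,*
$$|\sigma_n^2(\vartheta)-\sigma^2(\vartheta)|\le C[f_\vartheta-f_0]_0+o(1).$$

Consequently, equal-tailed credible intervals have asymptotically exact coverage for any fitted model $\hat\vartheta\in\mathcal W_\rho(\Lambda)$ with $[f_{\hat\vartheta}-f_0]_\rho\to0$ and $\sigma^2(\hat\vartheta)\to\sigma_0^2$ in probability. The model may be wrong in every other respect.

**Remark 3.1.** The closeness condition does not restrict $f_0$. A lag window estimator with slowly growing bandwidth converges in $[\cdot]_\rho$, and $b$ can be chosen to reproduce it. For a linear process with innovation excess kurtosis $\kappa$, the last term of (4) is $\kappa J(f_0)^2$. Matching a consistent estimate of $\kappa>-2$ therefore suffices, whatever the phase of the filter and the shape of the innovation law. The Whittle posterior omits this term. For the variance of white noise with $\kappa=6$, its nominal 95% interval has limiting coverage 67%.

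### 3.3 Prior for the working model

Let $d=0$ and write $\vartheta=(b,\mu)$, where $\mu$ is the law of $S_t$. Let $b$ range over a $[\cdot]_\rho$-compact set of filters allowed in $\mathcal W_\rho(\Lambda)$. Let $\mu$ range over the symmetric laws on $[-\Lambda,\Lambda]$, with the weak topology. We put any prior on this set, independently of $f$. The leading example combines a prior on autoregressive coefficients with a symmetrised Dirichlet process for $\mu$. Chae et al. (2019) study such mixtures for regression errors.

**Theorem 3.3.** *Let Assumption $\mathcal A$.2 hold, and let the data follow the stationary model (1) for a non-Gaussian $\vartheta_0$ in the support of this prior. Then the marginal posterior law of $\sqrt n(J(f)-\hat J_n)$ converges in $d_K$ to $N(0,\sigma_0^2)$ in probability.*

By Theorem 3.1, the same posterior remains consistent for $f_0$ when the data are nonlinear or the innovation model is wrong.

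## 4 Conclusion

Tilting by the periodogram allows non-Gaussian and nonlinear working models without losing the consistency of the Whittle likelihood. In the setting of Theorem 3.2, the working model affects only the spread of the posterior. Accordingly, it gives no first order gain in efficiency over the empirical spectral mean.

Several questions remain open. Theorem 3.1 gives no contraction rate, and we prove asymptotic normality only when $f_\vartheta$ is near $f_0$. Our working models are symmetric, although the data need not be. Finally, we have not addressed computation. Evaluating (2) requires a normalising constant and the solution of a convex problem for $a_n(f)$.

## A Appendix: Proofs

Constants $C$ do not depend on $n$, $\vartheta$ or $f$. We write $\hat v(k)=\langle v,e^{ik\cdot}\rangle$, so that $C_n(v)$ has entries $\hat v(s-t)$. In sums over $\mathbb Z_n$, the symbol $|k|$ denotes the cyclic distance from zero.

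**Proof of Proposition 2.1.** The function
$$V_n(x)=\log\operatorname E\exp(x^TS-|S|^2/2)$$
is convex and even, with partial derivatives bounded by $\sup|\Psi|$. Under (2), the vector $X=C_n(b)Z$ has density proportional to
$$\exp\{-\tfrac12x^TUx+V_n(x)\},\qquad U=C_n(u),\quad u=1-2a/|b|^2 .\tag{5}$$
This is integrable exactly on the open set $\{u>0\}$. Hence (2) is a regular exponential family, and its statistic $(I_n(\lambda_j))_{0\le j\le n/2}$ has the closed positive orthant as support. Its mean map is therefore a diffeomorphism onto the open orthant (Barndorff-Nielsen, 1978, Theorem 9.2). Assertions (a) and (b) follow from uniqueness. Formula (3) follows by taking expectations of the logarithm of (2), and it implies (c). ∎

By invariance, $p_n^f$ has mean zero and covariance $C_n(f)$. Completing the square in (5) gives
$$X=U^{-1}S+U^{-1/2}\varepsilon,\tag{6}$$
where the law of $S$ is now reweighted by $\exp\{\frac12S^T(U^{-1}-\mathrm{Id})S\}$ and $\varepsilon$ is independent of $S$.

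Let $s$ be the expected periodogram of $S$ in (6), and put $c=|b|^2f$. Then $cu^2=u+s$, with $s\ge0$ and $\langle s,1\rangle\le\Lambda^2$. For $\vartheta\in\mathcal W_1(\Lambda)$ and $f\in\mathcal F$, it follows that
$$u\ge1/C,\qquad\|u\|_2+\|a_n(f)\|_2\le C,\qquad\operatorname E_{p_n^f}|Z|^4\le Cn^2 .\tag{7}$$

**Proof of Proposition 2.2.** Fix $f$, and put $g(z)=\nabla_f\log q(z|f)$ and $T(z)=I_n-f$. Both functions are invariant. Symmetrising $Q$, we see that $\sum_ic_iT(z_i)=0$ implies $\sum_ic_ig(z_i)=0$ whenever all $c_i\ge0$.

Zero is interior to the range of $T$. For each $z$ there are thus $z^*$ and $\delta>0$ with $T(z^*)=-\delta T(z)$, and then $g(z^*)=-\delta g(z)$. The implication therefore extends to signed coefficients, so $g$ is a linear function of $T$. Integrating along a segment shows that $\log q(z|f)-\log q(z|f')$ is affine in $I_n$. ∎

**Proof of Remark 2.1.** At $f=4f_\vartheta$, rescaling gives the density $2^{-n}p_n(z/2)$. If this is a tilt of $p_n$, then $V_n(x/2)-V_n(x)$ is a quadratic form. Being Lipschitz, it vanishes. Iterating shows that $V_n$ is constant, so $S=0$.

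If $\log p_n(z)=o(|z|^2)$, integrability of (2) forces $a\le0$. For $f=2f_\vartheta$, the symmetrised divergence between $p_n^f$ and $p_n$ would be $n\langle a,f_\vartheta\rangle\le0$. This is impossible for two different densities. ∎

The next three lemmas bound the cost of cutting the circle $\mathbb Z_n$ into at most three arcs $A_i$ of lengths $n_i$.

**Lemma A.1.** *If $\max_t\operatorname E_QZ_t^2\le L$, then $\operatorname E_Q|\log p_n(Z)-\sum_i\log p_{n_i}(Z_{A_i})|\le C$.*

**Proof.** With $x=C_n(b)z$, we have
$$\log p_n(z)=\sum_j\log|b(\lambda_j)|-\tfrac n2\log2\pi-\tfrac12|x|^2+V_n(x).$$
Since $\log|b|$ is Lipschitz, the first term is a constant multiple of $n$ up to $O(1)$.

Use the same $\xi_t$ on the circle and on the arcs. The two versions of $S$ then differ only on the set $\partial$ consisting of the first $d$ sites of each arc. Hence
$$\Big|V_n(x)-\sum_iV_{n_i}(x_{A_i})\Big|\le C\sum_{t\in\partial}(1+|x_t|).\tag{8}$$
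Let $X'$ be obtained by filtering each arc periodically. The shift by $k$ on the circle and the shift by $k$ within the arcs differ at no more than $3|k|$ sites. Thus $\sum_t\|X_t-X_t'\|_{L^2(Q)}\le C\sum_k|k||b_k|$. All $X_t$ and $X_t'$ are bounded in $L^2(Q)$, so replacing $X$ by $X'$ changes $|X|^2$ and $V_n(X)$ by $O(1)$ in $L^1(Q)$. ∎

Write $M^{(N)}$ for the leading $N\times N$ block of a matrix $M$, and $C_\infty(f)$ for the Toeplitz matrix $(\gamma(s-t))$.

**Lemma A.2.** *For $f\in\mathcal F$, even $a$, $N\le n$ and $N\le m\le\infty$,*
$$\big|\operatorname{tr}\big(C_n(a)^{(N)}C_m(f)^{(N)}\big)-N\langle a,f\rangle\big|\le C\|a\|_2 .$$

**Proof.** The difference equals
$$-\sum_{k\in\mathbb Z}\min(|k|,N)\hat a(k)\gamma(k)+\sum_{l\ne0}\sum_{|k|<N}(N-|k|)\hat a(k)\gamma(k+lm),$$
where the second sum is absent if $m=\infty$. We have $\sum_kk^2\gamma(k)^2\le L^2$, and the sum of $\hat a(k)^2$ over any $N$ consecutive integers is at most $\|a\|_2^2$. The Cauchy–Schwarz inequality bounds the first sum. It also bounds the second, because $N-|k|\le|k+lm|/|l|$ and each integer has at most two representations $k+lm$. ∎

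**Lemma A.3.** *There is a function $F$ on $\mathcal F$ with $|F_n-F|\le C/n$. For $f,f_i\in\mathcal F$,*
$$\mathrm{KL}\Big(\bigotimes_ip_{n_i}^{f_i},\,p_n^f\Big)\le\sum_in_iD_n(f_i,f)+C,\qquad\mathrm{KL}\Big(p_n^f,\,\bigotimes_ip_{n_i}^f\Big)\le C .$$

**Proof.** By (3), (7) and the two preceding lemmas, the two divergences equal, respectively,
$$\sum_in_i\big\{F_{n_i}(f_i)-\langle a_n(f),f_i-f\rangle\big\}-nF_n(f)+O(1),\qquad nF_n(f)-\sum_in_iF_{n_i}(f)+O(1).\tag{9}$$
Both are nonnegative. Taking $f_i=f$ shows that the sequence $nF_n(f)$ is additive up to a bounded error. By Fekete's lemma, $|nF_n(f)-nF(f)|\le C$ for some $F(f)$. We may therefore replace $F_{n_i}$ by $F_n$ in (9). ∎

The next lemma shows that, on a suitable scale, a stationary law makes abrupt changes of a local average very unlikely. For $Y_t=Y(Z_t,\dots,Z_{t+k})\ge0$, put
$$T_\ell=\frac1\ell\sum_{t=1}^\ell Y_t,\qquad T_\ell'=\frac1\ell\sum_{t=\ell+1}^{2\ell}Y_t,\qquad G_\ell=\{|T_\ell-T_\ell'|\ge\eta,\ T_\ell+T_\ell'\le R\}.$$

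**Lemma A.4.** *Given positive numbers $\eta,R,M,\pi_0,B$, there is an integer $j_0$ with the following property. If $P$ is cyclically stationary and $\operatorname E_PY_1\le M$, then any $j_0$ consecutive powers of two contain an $\ell$ for which $Q(G_\ell)\ge\pi_0$ implies $\mathrm{KL}(Q,P)\ge B$.*

**Proof.** Let $m_\ell=\operatorname E_P\sqrt{T_\ell}\le\sqrt M$. By stationarity and strict concavity, there is $\kappa=\kappa(\eta,R)>0$ such that
$$m_{2\ell}-m_\ell=\operatorname E_P\Big[\sqrt{(T_\ell+T_\ell')/2}-\big(\sqrt{T_\ell}+\sqrt{T_\ell'}\big)/2\Big]\ge\kappa P(G_\ell).$$
Summing over the scales gives an $\ell$ with $P(G_\ell)\le\sqrt M/(\kappa j_0)$. Now use $\mathrm{KL}(Q,P)\ge Q(G_\ell)\log(1/P(G_\ell))-\log2$. ∎

**Proof of Theorem 2.3 (a).** The upper bound follows from (7) and
$$D_n(f',f)+D_n(f,f')=\langle a_n(f)-a_n(f'),f-f'\rangle .$$

For the lower bound, note that the functionals $\gamma(0)+\gamma(k)$ separate the points of the compact set $\mathcal F$. Hence there are $K$ and $\eta>0$, depending only on $\epsilon$ and $L$, with the following property. For some $k\le K$, the means of $Y_t=(Z_t+Z_{t+k})^2$ under the spectral densities $f$ and $f'$ differ by at least $4\eta$.

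Let $Q=p_\ell^{f'}\otimes p_{2\ell}^f\otimes p_{n-3\ell}^f$. For all $\ell$ above some $\ell_0(\epsilon)$, we have $\operatorname E_Q|T_\ell-T_\ell'|\ge3\eta$. Moreover $T_\ell+T_\ell'\le4\ell^{-1}\sum_{t\le3\ell}Z_t^2$, which has bounded second moment by (7). Therefore
$$3\eta\le\eta+R\,Q(G_\ell)+C/R .$$
With $R=C/\eta$ we obtain $Q(G_\ell)\ge\pi_0:=\eta/R$.

Lemma A.3 gives $\mathrm{KL}(Q,p_n^f)\le\ell D_n(f',f)+C_1$. Apply Lemma A.4 with $M=4L$ and $B=C_1+1$. For $n>3\cdot2^{j_0}\ell_0$, it yields an $\ell\in[\ell_0,2^{j_0}\ell_0]$ with $\ell D_n(f',f)\ge1$. ∎

**Proof of Theorem 2.3 (b).** Since $a=|b|^2(1-u)/2$, it suffices to approximate $u$. The law $P$ in (5) is the corrected likelihood for the filter $1$ and the spectral density $c$. After enlarging $L$, the preceding lemmas apply to it.

Cut the circle into arcs $A,B$ of lengths $\lfloor n/2\rfloor,\lceil n/2\rceil$, and let $Q$ be the product of the corrected laws on these arcs. Then $\mathrm{KL}(Q,P)\le C$. Let $\Gamma$ be the covariance of $X_A$ under $Q$. For a $B\times A$ matrix $H$ of operator norm at most one, let $Q'$ be the image of $Q$ under
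$$(x_A,x_B)\mapsto(x_A,\ x_B-H\Gamma^{-1}x_A).$$
This map preserves entropy. It changes the expectation of $\frac12x^TUx$ by
$$-\operatorname{tr}(H^TU_{BA})+\tfrac12\operatorname{tr}(\Gamma^{-1}H^TU_{BB}H).$$
By Jensen's inequality it does not decrease the expectation of $V_{|B|}(x_B)$, because the added term is centred and independent of $x_B$. By (8), it thus decreases the expectation of $V_n$ by at most $C$. Since $\mathrm{KL}(Q',P)\ge0$,
$$\operatorname{tr}(H^TU_{BA})\le C+C\operatorname{tr}(H^TU_{BB}H).\tag{10}$$
The same holds with $A$ and $B$ exchanged.

For $R\ge1$, put $w=\min(u/R,1)$ and $W=C_n(w)$. Take $H=\theta W_{BA}$ in (10), with $0<\theta\le1$, and add the exchanged inequality. Let $\mathsf P$ be the coordinate projection on $A$, and let $N=W\mathsf P-\mathsf PW$. The result is
$$\theta\mathcal E\le C+C\theta^2\operatorname{tr}(N^TUN),\qquad\mathcal E:=\operatorname{tr}\big(N^T(U\mathsf P-\mathsf PU)\big).$$
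Write $u_i,w_i$ for the values at $\lambda_i$, and $\omega_{ij}$ for the squared moduli of the entries of $\mathsf P$ in the Fourier basis. Then
$$\mathcal E=\sum_{i,j}\omega_{ij}(u_i-u_j)(w_i-w_j),\qquad\operatorname{tr}(N^TUN)=\sum_{i,j}\omega_{ij}\frac{u_i+u_j}2(w_i-w_j)^2 .$$
If $u_i\ge u_j$, concavity gives $0\le w_i-w_j\le(u_i-u_j)/u_i$. So $\operatorname{tr}(N^TUN)\le\mathcal E$, and a small fixed $\theta$ yields $\mathcal E\le C$. On the other hand,
$$\mathcal E\ge R\operatorname{tr}(N^TN)=2R\sum_{k\in\mathbb Z_n}|k|\hat w(k)^2 .$$
For $u_R=\min(u,R)$ we have thus shown
$$\sum_{k\in\mathbb Z_n}|k|\,\hat u_R(k)^2\le CR .$$

Let $q>2$. By the Hausdorff–Young and Hölder inequalities, the part of $u_R$ with lags $|k|\ge K$ has $\|\cdot\|_q$-norm at most $C_qK^{-1/q}\sqrt R$. For $K=1$, this and (7) give $\|u_R\|_q\le C_q\sqrt R$. The proportion of frequencies with $u>R$ is therefore at most $C_qR^{-q/2}$. As $q$ is arbitrary, $\|u-u_R\|_q\to0$ uniformly as $R\to\infty$, for each $q$. Choosing first $R$ and then $K$ completes the proof. ∎

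**Proof of Theorem 2.4.** Put $y_N=\mathrm{KL}(Q_N,p_N)$. Relative entropy with respect to a product measure is superadditive, so Lemma A.1 gives $y_{N+N'}\ge y_N+y_{N'}-C$. Hence $h(Q)$ exists and $y_N\le Nh(Q)+C$. By (3) and Lemmas A.2 and A.3,
$$\mathrm{KL}(Q_N,p_N^f)=y_N-NF(f)+O(1).\tag{11}$$
In particular $h(Q)\ge F(f)$.

We claim that $Z_1^2$ is uniformly integrable under the laws $p_n^f$. By (6), $Z$ is the sum of $C_n(v)S$, with $v=1/(bu)$, and a Gaussian vector with bounded variances. Since $u\ge1/C$, the preceding proof shows that $v$ is uniformly approximable in $\|\cdot\|_4$ by trigonometric polynomials $\tilde v$ with bounded degree and coefficients. The coordinates of $C_n(\tilde v)S$ are bounded. Those of the remainder have variance at most $\|v-\tilde v\|_4^2\|s\|_2$, and $\|s\|_2\le\|cu^2\|_2\le C$. This proves the claim.

Every weak limit point $Q$ of $p_n^f$ is therefore stationary with mean zero and spectral density $f$. The second bound of Lemma A.3 and lower semicontinuity give $\mathrm{KL}(Q_N,p_N^f)\le C$. By (11), $h(Q)=F(f)$.

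Now let $Q,Q'$ be any two minimisers, possibly equal. The calculation (9), together with $y_N\le NF(f)+C$, shows that
$$\mathrm{KL}(Q_\ell\otimes Q_{2\ell}'\otimes p_{n-3\ell}^f,\ p_n^f)\le C$$
for all $\ell$ and $n>3\ell$. Let $Y\ge0$ be bounded. Under this product law, $T_\ell-T_\ell'$ converges in distribution to the difference of the two independent ergodic limits. If this difference were not almost surely zero, Lemma A.4 would contradict the last display. So both limits equal the same constant for every $Y$. Hence $Q=Q'$, and this law is ergodic. ∎

**Proof of Theorem 3.1.** Let $\Delta_n=\sup_{\vartheta,f}|\langle a_n(f),I_n-f_0\rangle|$. Apply Theorem 2.3 (b) with $q$ conjugate to $\alpha$ to get
$$\Delta_n\le\eta(\|I_n\|_\alpha+L)+K\sum_{|k|\le K}|\hat I_n(k)-\hat f_0(k)| .$$
Here $\hat I_n(k)$ is the circular sample autocovariance. By the ergodic theorem, and since $\eta$ is arbitrary, $\Delta_n\to0$ in probability. By (3) and Theorem 2.3 (a),
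$$\Pi_n^\vartheta(\|f-f_0\|_\infty\ge\epsilon)\le\frac{\exp\{-n\delta/2+2n\Delta_n\}}{\Pi(\|f-f_0\|_\infty\le\delta/(2C))}$$
for all $\vartheta$. This gives the assertion with $\delta/4$ in place of $\delta$. ∎

For Theorem 3.2 we need local estimates. In the next two lemmas, $\vartheta\in\mathcal W_\rho(\Lambda)$, $n>2d$ and $r\in\{0,\rho\}$. The norm $[v]_r$ is computed there from $\hat v(k)$, $k\in\mathbb Z_n$. This version is submultiplicative and is bounded by the original one.

**Lemma A.5.** *There is $\epsilon_1>0$ such that, under any tilt (2) with $[a]_r\le\epsilon_1$ and for $2\le m\le6$,*
$$\sum_{t_2,\dots,t_m}\big(1+\max_i|t_i-t_1|\big)^r\,|\operatorname{cum}(Z_{t_1},\dots,Z_{t_m})|\le C .$$

**Proof.** We have $[1/u-1]_r\le C\epsilon_1$, so by (6) it suffices to treat $S$. Its law is reweighted by $\exp(\theta\sum_eY_e)$ at $\theta=1$, where $Y_{(s,t)}=\frac12(U^{-1}-\mathrm{Id})_{st}S_sS_t$. The Taylor series in $\theta$ of its cumulant is
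$$\sum_{N\ge0}\frac{\theta^N}{N!}\sum_{e_1,\dots,e_N}\operatorname{cum}_0(S_{t_1},\dots,S_{t_m},Y_{e_1},\dots,Y_{e_N}),$$
where $\operatorname{cum}_0$ refers to the original law.

Join two of these variables by an edge if they involve sites within distance $d$. Subfamilies with no edge between them are independent. For such a dependency graph, a joint cumulant of $k$ bounded variables is at most $2^{k-1}$ times the product of their supremum norms times the number of spanning trees (Féray et al., 2016, Chapter 9).

Fix one of the at most $(m+N)^{m+N}$ labelled trees. The weight in the lemma is at most $(1+d)^{r(m+N)}$ times the product of $(1+|s-t|)^r$ over the pairs $e_i=(s,t)$. Sum from the leaves towards $t_1$. Each $S$-vertex contributes at most $C$, and each $Y$-vertex at most $C\epsilon_1$. For $|\theta|\le2$, the total is bounded by
$$\sum_{N\ge0}\frac{(m+N)^{m+N}}{N!}C^{m+N}\epsilon_1^N,$$
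which is finite for small $\epsilon_1$. The cumulant is real analytic in $\theta\in\mathbb R$, so the series represents it at $\theta=1$. ∎

For even $v$, define $\chi_fv=n\operatorname{Cov}_{p_n^f}(I_n,\langle v,I_n\rangle)$. This is the derivative of the mean map. Hence $\chi_f^{-1}$ is both the derivative of $a_n$ and the Hessian of $F_n$.

**Lemma A.6.** *There is $\epsilon_0>0$ such that, on the set $[f-f_\vartheta]_r\le2\epsilon_0$, the operators $\chi_f$ and $\chi_f^{-1}$ are uniformly bounded for the norms $\|\cdot\|_2$ and $[\cdot]_r$. For $f,f'$ in this set,*
$$[(\chi_f-\chi_{f'})v]_0\le C[v]_0[f-f']_0,\qquad\|(\chi_f-\chi_{f'})v\|_2\le C[v]_0\|f-f'\|_2 .$$

**Proof.** First let $f$ be the expected periodogram of a tilt with $[a]_r\le\epsilon_1$. Then
$$\chi_fv=2f^2v+\mathcal Kv,\qquad\widehat{\mathcal Kv}(k)=\sum_{l,t}\hat v(l)\operatorname{cum}(Z_0,Z_k,Z_t,Z_{t+l}).\tag{12}$$
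Lemma A.5 gives $[f]_r\le C$ and $[\mathcal Kv]_r\le C\|v\|_2$. So $\chi_f$ is bounded, and $[f-f_\vartheta]_r\le C[a]_r$.

The function $|b|^2f_\vartheta\ge1$ is a trigonometric polynomial with bounded degree and coefficients, so $[1/f_\vartheta]_r\le C$. After reducing $\epsilon_1$, also $[1/f]_r\le C$. Conditioning on $S$ in (6) gives
$$\langle v,\chi_fv\rangle\ge2\|v/(|b|^2u)\|_2^2\ge\|v\|_2^2/C .$$
This bounds $\chi_f^{-1}$ for $\|\cdot\|_2$. The identity $v=(\chi_fv-\mathcal Kv)/(2f^2)$ then bounds it for $[\cdot]_r$.

Now follow the segment from $f_\vartheta$ to a given $f$. As long as $[a_n]_r\le\epsilon_1$, the derivative of $a_n$ along the segment has norm at most $C[f-f_\vartheta]_r$. For small $\epsilon_0$, the path therefore stays in this ball. This proves the first assertion.

In Fourier coefficients, the derivative of $\chi$ with respect to $a$ is the symmetric array
$$\mathcal T(k,l,m)=\sum_{s,t}\operatorname{cum}(Z_0Z_k,\,Z_sZ_{s+l},\,Z_tZ_{t+m}).$$
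Expand it over indecomposable partitions (Brillinger, 1981, Theorem 2.3.2). By symmetry of the law, only blocks of even size contribute. Such a partition connects the four groups $\{Z_0\}$, $\{Z_k\}$, $\{Z_s,Z_{s+l}\}$, $\{Z_t,Z_{t+m}\}$, since otherwise the component of $Z_0$ would have odd size. Summing block by block with Lemma A.5 gives $\sup_{l,m}\sum_k|\mathcal T(k,l,m)|\le C$. Together with the bounds on $\chi^{-1}$, this yields the first inequality, and by Schur's test the second. ∎

**Proof of Theorem 3.2.** The cumulants of $n\hat I_n(k)$ of any fixed order are $O(n)$, and the bias of $\hat I_n(k)$ is $O(1/n)$, uniformly in $k$. All moments of $\sqrt n(\hat I_n(k)-\hat f_0(k))$ are therefore bounded. We may thus work on the event
$$\max_k|\hat I_n(k)-\hat f_0(k)|\le n^{-0.49}.$$
All estimates below are uniform in $\vartheta$.

*Localisation.* Put $h=f-f_0$ and $x=\|h\|_2+1/n$. Since $h$ is Lipschitz, $\sum_kh_k^2\le Cx^2$ and $\sum_kk^2h_k^2\le C$, whence $[h]_0\le C\sqrt x$.

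Require the first $\lceil n^{1/6}\rceil$ variables $\zeta_k$ to be within $n^{-1/3}$ of their true values, and bound the contribution of the others by Markov's inequality. This shows that
$$\Pi([h]_0\le Cn^{-1/3})\ge e^{-Cn^{1/3}}.$$
Here $[h]_1=o(1)$ on the event used, so conditioning on $\mathcal F$ does no harm. By Theorem 3.1 we may restrict attention to $[h]_0\le\epsilon_0$.

On this set, Lemma A.6 shows that $D_n(f_0,f)$ is of exact order $\|h\|_2^2$, and by (3)
$$|\ell_n(f)-\ell_n(f_0)+D_n(f_0,f)|\le Cn^{-0.49}[h]_0 .$$
Consequently $\int e^{n\ell_n(f)-n\ell_n(f_0)}d\Pi\ge e^{-Cn^{1/3}}$. The exponent is at most $Cn^{0.35}$ throughout the set, and at most $-n^{0.4}/C$ where $\|h\|_2>n^{-0.3}$. So the posterior concentrates on $\|h\|_2\le n^{-0.3}$.

Let $K=n^{0.19}$ and $\eta>0$. The lags up to $K$ then contribute $O(K^{3/2}n^{-0.3})=o(1)$ to $[h]_1$. For the remaining lags, the exponential Markov inequality gives
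$$\Pi\Big(\sum_{k>K}(1+k)^{1-\rho}|\zeta_k|>\eta/4\Big)\le C\exp\{-\eta K^{\rho-1}/8+CK\},$$
and $K^{\rho-1}\ge n^{0.38}$. Define
$$B_j=\{f:\ \|h\|_2\le jn^{-0.3},\ [h]_1\le j\eta\},$$
with $\eta\le\epsilon_0/3$ so small that $B_3\subset\mathcal F$. We have shown that $\Pi_n^\vartheta(B_1)\to1$.

*Change of variables.* We use the Laplace transform method of Castillo and Rousseau (2015). Let $v=\chi_{f_0}\varphi$, extended to an even trigonometric polynomial of degree at most $n/2$. By Lemma A.6, $[v]_\rho\le C$, and $\sigma_n^2=\langle\varphi,v\rangle$ is bounded above and away from zero.

The derivative of $\ell_n$ at $f$ in direction $v$ is
$$\langle\chi_f^{-1}v,I_n-f\rangle=\langle\varphi+w,I_n-f\rangle,\qquad w=\chi_f^{-1}(\chi_{f_0}-\chi_f)\varphi .$$
On $B_3$, Lemma A.6 gives
$$\sqrt n\,|\langle w,I_n-f\rangle|\le C\sqrt n\,\big([h]_0n^{-0.49}+\|h\|_2^2\big)\to0 .$$
Put $G(f)=\sqrt n\langle\varphi,f-I_n\rangle$. For fixed $t$ and uniformly on $B_2$, integration yields
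$$n\ell_n(f-tv/\sqrt n)-n\ell_n(f)=tG(f)-t^2\sigma_n^2/2+o(1).$$
The shift changes the unconditioned prior by a density between $\exp(\pm|t|[v]_\rho/\sqrt n)$. For large $n$, it maps $B_2$ to a set between $B_1$ and $B_3$. Hence
$$\int_{B_2}e^{tG}\,d\Pi_n^\vartheta=e^{t^2\sigma_n^2/2}(1+o(1))$$
for every $t$. Since $\langle\varphi,f\rangle=J(f)+O(1/n)$, the first assertion follows.

For the second, Lemma A.6 gives $|\sigma_n^2-\langle\varphi,\chi_{f_\vartheta}\varphi\rangle|\le C[f_\vartheta-f_0]_0$. For large $n$, the fourth order cumulants of $p_n$ are the periodisations of those of (1). By (12), $\langle\varphi,\chi_{f_\vartheta}\varphi\rangle\to\sigma^2(\vartheta)$ uniformly. ∎

**Proof of Theorem 3.3.** We now show the dependence on $\vartheta$ in the notation. Here $V_n(x)=\sum_tV_\mu(x_t)$ with $V_\mu(x)=\log\int e^{xy-y^2/2}\mu(dy)$.

*Concentration.* By (3),
$$\mathcal D_n(\vartheta):=\frac1n\mathrm{KL}(p_{n,\vartheta_0},p_{n,\vartheta}^{f_0})=\frac1n\mathrm{KL}(p_{n,\vartheta_0},p_{n,\vartheta})-F_{n,\vartheta}(f_0).$$
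The functions $\vartheta\mapsto\log p_{n,\vartheta}(z)/(n+|z|^2)$ are equicontinuous, uniformly in $n$ and $z$. By (3), $nF_{n,\vartheta}(f_0)$ is the minimum of $\mathrm{KL}(Q,p_{n,\vartheta})$ subject to $\operatorname E_QI_n=f_0$. So $F_{n,\vartheta}(f_0)$ and $\mathcal D_n$ are equicontinuous as well, and $\mathcal D_n(\vartheta_0)=0$.

The proof of Theorem 3.1 shows that the marginal likelihood of $\vartheta$ is
$$p_{n,\vartheta}(Z)\exp\{nF_{n,\vartheta}(f_0)+o_P(n)\},$$
uniformly in $\vartheta$. By the ergodic theorem and equicontinuity, this is proportional to $\exp\{-n\mathcal D_n(\vartheta)+o_P(n)\}$. The posterior therefore concentrates on $\{\mathcal D_n\le\eta_n\}$ for some $\eta_n\to0$.

*Identification.* Suppose that $\mathcal D_n(\vartheta_n)\to0$ and $\vartheta_n=(b_n,\mu_n)\to(b,\mu)$ along a subsequence. Write $\vartheta_0=(b^0,\mu_0)$ and $\beta=b/b^0$. Under $p_{n,\vartheta_0}$, the coordinates of $x=C_n(b^0)z$ are i.i.d.

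Let $\psi$ be a smooth function of finitely many coordinates, with bounded gradient, orthogonal to $1$ and to all $x_k$. For small $|\theta|$, apply the diffeomorphism $x_t\mapsto x_t+\theta\psi(x_{t+\cdot})$ to this law, and expand the divergence of the image from $p_{n,\vartheta_n}^{f_0}$. Per coordinate, the contributions are as follows.

- The Jacobian contributes $-\theta\operatorname E\partial_0\psi+O(\theta^2)=\theta\operatorname E[\psi V_{\mu_0}'(x_0)]+O(\theta^2)$.
- The quadratic form contributes nothing to first order. Its second order term is $O(\theta^2)$ by (7), since the sequence $\psi(x_{t+\cdot})$ has a bounded spectral density.
- The term $-V_n$ is concave, so it is bounded above by its linearisation.

The divergence is nonnegative. Letting $n\to\infty$ gives $0\le-\theta\operatorname E[\psi\,\Xi]+C\theta^2$, where
$$\Xi(x)=\sum_j\beta_jV_\mu'((\beta*x)_j)-V_{\mu_0}'(x_0).$$
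Thus $\operatorname E[\psi\,\Xi]=0$ for all such $\psi$, and $\Xi$ lies in the closed linear span of $1$ and the $x_k$. Since $\Xi$ is bounded and the $x_k$ are independent and unbounded, $\Xi$ is almost surely constant.

The function $\Xi$ is continuous for the norm $\sum_k(1+|k|)^{-2}|x_k|$, and finitely supported sequences belong to the support of the law for this norm. So $\Xi$ is constant on these sequences. Differentiating in $x_0$ gives
$$\sum_j\beta_j^2V_\mu''((\beta*x)_j)=V_{\mu_0}''(x_0).$$
The function $V_\mu''$ is bounded and vanishes at $\pm\infty$, being the variance of a law which concentrates at an endpoint of the support of $\mu$.

Suppose that $\beta$ has two nonzero coefficients. For any finite set of indices $j$, we can choose a finitely supported $x$ with $x_0=0$ and all the corresponding $(\beta*x)_j$ nonzero. Scaling $x$ to infinity and then enlarging the set gives $V_{\mu_0}''(0)=0$. This contradicts the assumption that $\vartheta_0$ is non-Gaussian. Hence $\beta=\varsigma e^{-ij\lambda}$ for some real $\varsigma$ and integer $j$, and $V_\mu(\varsigma x)-V_{\mu_0}(x)$ is constant.

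*Reduction to Theorem 3.2.* Let $\mu_n'$ be the law for which $V_{\mu_n'}(x)-V_{\mu_n}(\varsigma x)$ is constant, and put $\vartheta_n'=(b_n/\beta,\mu_n')$. The densities of $\vartheta_n$ and $\vartheta_n'$ differ by a tilt, so they have the same corrected likelihoods. Moreover $\vartheta_n'\to\vartheta_0$, and eventually $\vartheta_n'\in\mathcal W_\rho(2\Lambda^3)$.

By compactness, every model in $\{\mathcal D_n\le\eta_n\}$ can thus be replaced by an equivalent one, and these replacements tend to $\vartheta_0$ uniformly. By Theorem 3.2, the conditional posteriors of $\sqrt n(J(f)-\hat J_n)$ converge to $N(0,\sigma_0^2)$ uniformly on this set. Averaging over $\vartheta$ completes the proof. ∎
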